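# On the Cost of Attacking Min-Max Multi-Kernel Clustering: A Square-Root Law from Irrelevant Views

Claude

*Autonomous unpublished manuscript*

## Abstract

Stability guarantees for multi-kernel clustering (MKC) typically bound the change in the kernel weights and assume an eigengap. We ask whether this gap survives at the weights that are actually learned, and how many samples an attacker must modify to change the output. We answer both questions for SimpleMKKM, solved exactly on $N\to\infty$ i.i.d. samples with continuous kernels and compact supports. Suppose that the informative views satisfy an eigengap condition and exceed an explicit number. Then adding one independent view, with a simple top eigenvalue, closes the population gap at the learned weights. A white-box attacker who can move the top principal component of this view needs only order $\sqrt N$ samples to change the spectral embedding by a constant, although the weights move by only $O_P(N^{-1/2})$. The optimal cost divided by $\sqrt N$ has an explicit half-normal limit. With equal weights, the same attack needs order $N$ samples. We also find the limit law for several independent views. It has an atom at zero, because with positive probability the empirical gap vanishes exactly.

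## 1. Introduction

MKC combines the kernels of several views and clusters the leading eigenvectors of the combination. Yu et al. (2025) showed experimentally that MKC methods can be misled by perturbing some samples in some views. For min-min multi-kernel $k$-means (MKKM), they also bounded the resulting change in the kernel weights, assuming an eigengap for every choice of weights. Under an assumption of the same kind, Liang et al. (2023) bounded the sampling error of the weights of SimpleMKKM (SMKKM), the min-max method that is one of the victims in those experiments.

These results suggest that stable weights give a stable clustering. However, SMKKM chooses its weights to minimize a sum of eigenvalues, and this choice can destroy the gap. We therefore ask: *How many samples must an attacker modify once the effect of weight learning on the eigengap is taken into account?*

**Our Work.** We determine the asymptotic cost of the optimal white-box attack. Consider $m$ informative views whose $k$-th eigenvalue is simple and at least $c$ in every convex combination. Add $q$ independent views with simple top eigenvalues $b_j$, and assume $\sum_j(cmb_j)^{-1/2}<1$, with kernel traces at most one. In this setting our contributions are as follows:

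- We prove that the population weights lie exactly on a crossing of $q+1$ eigenvalues (Theorem 5.2). Having more informative views makes the hypothesis easier to satisfy.
- We derive the limit law of the attack cost on the scale $\sqrt N$ (Theorem 5.3 and Corollary 5.4). Equal weighting has a cost linear in $N$ (Proposition 5.5).
- We show that for $q\ge2$ the clean output is non-unique with positive limiting probability, and we bound this probability from below (Theorem 5.6).
- We give an example in which $O_P(\sqrt N)$ bit flips in an irrelevant view reduce the accuracy from 100% to 73.3% (Section 6).

## 2. Background and Related Work

### 2.1. Multi-Kernel Clustering

A sample $x=(x^1,\dots,x^M)$ has $M$ views and law $\mu$. View $p$ has compact support $\mathcal X_p\subset\mathbb R^{d_p}$ and a continuous positive semi-definite kernel with feature map $\phi_p$. Given $N$ i.i.d. samples, let $\mathbf K_p$ be the centered kernel matrix divided by $N$. SMKKM (Liu et al., 2020) solves

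$$\min_{\gamma\ge0,\ \sum_p\gamma_p=1}\ \max_{\mathbf H\in\mathbb R^{N\times k},\ \mathbf H^\top\mathbf H=I}\operatorname{Tr}(\mathbf K_\gamma\mathbf H\mathbf H^\top),\qquad \mathbf K_\gamma=\sum_p\gamma_p^2\mathbf K_p .$$

An *output* is any maximizing $\mathbf H$ at minimizing weights $\hat\gamma$. Labels are obtained by clustering its rows.

Let $C$ be the covariance operator of $\phi=(\phi_1,\dots,\phi_M)$, and let $\hat C$ be its empirical version. Let $\Pi_p$ project onto the $p$-th feature space, and assume $C_p:=\Pi_pC\Pi_p\neq0$. Define

$$\Gamma=\sum_p\gamma_p\Pi_p,\qquad A(\gamma,C)=\Gamma C\Gamma,\qquad F(\gamma,C)=\sum_{i\le k}\lambda_i\big(A(\gamma,C)\big).$$

Eigenvalues are listed in decreasing order, with $\lambda_0=\infty$. The matrix $\mathbf K_\gamma$ has the same nonzero eigenvalues as $A(\gamma,\hat C)$, so $\hat\gamma$ minimizes $F(\cdot,\hat C)$. The *gap* is $\lambda_k-\lambda_{k+1}$. Unmarked norms are Euclidean or operator norms.

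### 2.2. Adversarial Attacks on Clustering

Biggio et al. (2013), Chhabra et al. (2020) and Yu et al. (2025) design attacks on clustering. Bang et al. (2018) propose min-max weighting as a defense, and Jiang et al. (2026) document experimentally the harm done by one noisy view.

The scale $\sqrt N$ is familiar in other settings. Mahloujifar et al. (2019) show that $O(\sqrt N)$ replacements amplify a failure that already has constant probability. Broderick et al. (2020) show that deleting few samples can reverse a statistically insignificant estimate. Here we prove that weight learning creates such a statistic, and we obtain matching upper and lower bounds, including the constant.

### 2.3. Eigenvalue Optimization

Optimized eigenvalues are known to tend to coalesce (Overton & Womersley, 1993; Pataki, 1998). Related rank questions arise in fair PCA (Tantipongpipat et al., 2019), where consistency has been proved assuming a unique population solution (Fries et al., 2026). Our local analysis follows the general approach of Bonnans & Shapiro (2000).

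The cones in Section 4 are rescaled exactness regions of the Max-Cut relaxation (Cifuentes et al., 2018). With equal diagonal constraints, random instances of this relaxation are known to have solutions of high rank (Bhardwaj & Narayanan, 2026). We need very unequal constraints and give a separate argument.

## 3. Threat Model

**Attacker's Knowledge and Abilities.** The attacker knows the data, the kernels and $\mu$, and controls a fixed set of views. In each selected sample, it may move each controlled view by a distance less than $\epsilon$ within $\mathcal X_p$.

**Defender's Knowledge and Abilities.** The defender solves SMKKM exactly on the data it receives.

**Attacker's Goals.** Fix $\eta\in(0,1)$. The *attack cost* $s_N$ is the least number of modified samples for which some clean output $\mathbf H$ and some attacked output $\mathbf H'$ satisfy

$$\|\mathbf H\mathbf H^\top-\mathbf H'\mathbf H'^\top\|\ge\eta .$$

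In particular, $s_N=0$ when the clean gap at $\hat\gamma$ is zero. All limits are taken as $N\to\infty$ with everything else fixed.

## 4. Methodology

### 4.1. Overview

The objective need not be differentiable at its minimizer, so we use a dual optimality condition.

**Proposition 4.1.** *Let $C$ be a positive trace-class operator with all $C_p\ne0$. Then $F(\cdot,C)$ has a unique minimizer $\gamma$ on the simplex, and its entries are positive. With $F=F(\gamma,C)>0$, every $\gamma'$ in the simplex satisfies*

$$F(\gamma',C)\ge F\,(1+\|\gamma'-\gamma\|^2).\tag{1}$$

*If $A=A(\gamma,C)$ has $\lambda_k(A)>0$, there is an operator $0\preceq P\preceq I$ of trace $k$, equal to the identity on the eigenspaces above $\lambda_k(A)$ and to zero on those below, such that*

$$\gamma_pF=\operatorname{Tr}(\Pi_pAP)\quad\text{for all }p.\tag{2}$$

We call $P$ a *certificate*. By (2), every view must contribute to it, including an irrelevant view. Such a view can contribute less than a whole eigenvector only if one of its eigenvalues equals $\lambda_k$.

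### 4.2. Attack Environment

Let $\gamma^*$ be the population minimizer, and put $A^*=A(\gamma^*,C)$ and $\lambda=\lambda_k(A^*)$.

**Definition 4.2.** The law $\mu$ has a *diagonal crossing of order $r\ge2$* if $\lambda_{k-1}(A^*)>\lambda>0$ and the $\lambda$-eigenspace has an orthonormal basis $e_0,\dots,e_{r-1}$ with the following properties.

1. The matrices $B_p=[\langle e_a,\Pi_pe_b\rangle]_{a,b}$ span the space of diagonal $r\times r$ matrices.
2. The numbers $\theta_a=\langle e_a,Pe_a\rangle$ are positive.
3. With $u_a(x)=\lambda^{-1/2}\langle e_a,\Gamma^*(\phi(x)-\mathbb E\phi)\rangle$, the products $u_au_b$, $a<b$, are linearly independent in $L^2(\mu)$.

Here $\Gamma^*$ denotes $\Gamma$ at $\gamma^*$. By property 1 and (2), $\theta$ does not depend on the certificate, and $\sum_a\theta_a=1$. The $u_a$ are centered and orthonormal.

**Statistic.** Let $w(x)$ be the matrix $u(x)u(x)^\top$ with its diagonal set to zero. Then $Z_N=N^{-1/2}\sum_iw(x_i)$ converges in law to a nondegenerate centered Gaussian $Z$ on the symmetric matrices with zero diagonal.

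**Cones.** Let $\mathcal V=\{v\in\mathbb R^r:v_a^2=\theta_a\text{ for all }a\}$. For $v\in\mathcal V$, define

$$L_v(Z)=\operatorname{diag}\big((Zv)_a/v_a\big)-Z,\qquad \mathcal N_v=\{Z:L_v(Z)\succ0\text{ on }v^\perp\}.$$

The matrix $L_v(Z)$ is the only matrix that has off-diagonal part $-Z$ and annihilates $v$. Each $\mathcal N_v=\mathcal N_{-v}$ is a nonempty open convex cone with closure $\{L_v\succeq0\}$. For $v'\in\mathcal V$,

$$v'^\top L_v(Z)v'=v^\top Zv-v'^\top Zv'.\tag{3}$$

Hence these cones are disjoint up to the identification of $v$ with $-v$.

**Perturbation.** Let $\mathcal D$ be the set of differences $w(x')-w(x)$, where $x\in\operatorname{supp}\mu$ and $x'$ is an allowed modification of $x$. For $Z\in\mathcal N_v$, put

$$\rho(Z)=\inf\{a>0:\ Z+a\Delta\notin\mathcal N_v\text{ for some }\Delta\in\mathcal D\},$$

with $\inf\emptyset=\infty$. Outside the cones, put $\rho(Z)=0$.

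### 4.3. Attack Procedure

The attacker finds the cone containing $Z_N$ and a modification $x\to x'$ that nearly attains $\rho(Z_N)$. It applies this modification to slightly more than $\rho(Z_N)\sqrt N$ samples near $x$. We show that no attack is asymptotically cheaper.

## 5. Theoretical Analysis

**Assumption 5.1.** There are $M=m+q$ views with $q\ge1$, and $\operatorname{Tr}C_p\le1$ for all $p$.

- *Informative views.* For all weights $\gamma$ supported on $\{1,\dots,m\}$ with $\|\gamma\|_2=1$, the eigenvalue $\lambda_k(A(\gamma,C))$ is simple and at least $c>0$.
- *Irrelevant views.* The views $x^{m+1},\dots,x^{m+q}$ and the block $(x^1,\dots,x^m)$ are mutually independent. The top eigenvalue $b_j$ of $C_{m+j}$ is simple.
- *Enough informative views.* We have $\beta:=\sum_{j=1}^q(cmb_j)^{-1/2}<1$.

The first condition follows from the customary uniform eigengap assumption at positions $k-1$ and $k$, imposed on the informative views only. These views may depend on one another arbitrarily.

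**Theorem 5.2.** *Under Assumption 5.1, $\mu$ has a diagonal crossing of order $q+1$. The function $u_0$ depends only on the informative views, and $u_j$ is the standardized top kernel principal component of view $m+j$. The entries of $Z$ above the diagonal are independent $N(0,1)$ variables. Moreover,*

$$\theta_0\ge1-\beta,\qquad\theta_{\min}\ge(1-\beta)\sqrt{c/m}.$$

The next theorem is the main result. It does not require independent views.

**Theorem 5.3.** *Suppose that $\mu$ has a diagonal crossing and $0<\eta<2\sqrt{\theta_{\min}(1-\theta_{\min})}$. Then:*

1. *$s_N/\sqrt N$ converges in law to $\rho(Z)$ in $[0,\infty]$.*
2. *The probability that the clean gap at $\hat\gamma$ is exactly zero converges to $\pi_0:=\Pr(Z\notin\bigcup_v\mathcal N_v)$.*
3. *For each fixed $a$, uniformly over attacks on at most $a\sqrt N$ samples, the learned weights move by $O_P(N^{-1/2})$.*

For an irrelevant view, define

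$$\omega_j(\epsilon)=\sup\{|u_j(z)-u_j(z')|:\ z,z'\in\mathcal X_{m+j},\ \|z-z'\|<\epsilon\}.$$

If $\mathcal X_{m+j}$ is connected, this is positive for every $\epsilon>0$.

**Corollary 5.4.** *Under Assumption 5.1, take $\eta$ as in Theorem 5.3. Suppose that the attacker controls only view $m+j$ and that $\omega_j(\epsilon)>0$. Then $s_N=O_P(\sqrt N)$. If $q=1$, then*

$$\frac{s_N}{\sqrt N}\ \xrightarrow{\ d\ }\ \frac{|\xi|}{\|u_0\|_{L^\infty(\mu)}\,\omega_1(\epsilon)},\qquad \xi\sim N(0,1).$$

The formula gives the exact trade-off between the number and the magnitude of the perturbations. The next result shows that the small cost requires both the irrelevant views and the learning of the weights.

**Proposition 5.5.** *Under Assumption 5.1, replace SMKKM by either (i) equal weights on all $M$ views or (ii) SMKKM on the informative views alone. For every $\eta\in(0,1)$ there is $\alpha>0$ such that $\Pr(s_N\ge\alpha N)\to1$, even if the attacker controls all views and $\epsilon=\infty$.*

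**Theorem 5.6.** *Under Assumption 5.1, $\pi_0=0$ for $q=1$ and $\pi_0>0$ for $q\ge2$. For an absolute constant $c_0>0$,*

$$1-\pi_0\le3\exp\!\big(-c_0(1-\beta)\,q^2\sqrt{c/m}\big).$$

For example, fix $c$ and $b_j=b$, and let $m^{1/4}\ll q\ll m^{1/2}$. The irrelevant views are then a vanishing fraction of all views, and $\theta_0\to1$, yet $\pi_0\to1$. The differentiability proof of Liu et al. (2020, Theorem 1) takes $\mathbf H\mathbf H^\top$ to be unique. Theorem 5.6 shows that this can fail at the learned weights with probability close to one.

## 6. Analytical Evaluation

**Setup.** Let the label $y\sim\mathrm{Bernoulli}(1/5)$ and a nuisance bit $z\sim\mathrm{Bernoulli}(1/3)$ be independent. Four views equal the standardized label $u_0$, and a fifth equals the standardized bit $u_1$. We use linear kernels, $k=1$, and exact 2-means on the entries of $\mathbf H$. The attacker may flip $z$.

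Assumption 5.1 holds with $c=b_1=1$ and $\beta=1/2$. Here $F=\max(\sum_{p\le4}\gamma_p^2,\gamma_5^2)$, so $\gamma^*=(\frac16,\frac16,\frac16,\frac16,\frac13)$ and $\theta=(\frac23,\frac13)$.

**Effectiveness.** By Lemma A.1, the output is asymptotically proportional to $\sqrt{2/3}\,u_0\pm\sqrt{1/3}\,u_1$, where the sign is that of $Z_{01}$. This is an affine function of $y\pm\frac35z$, which takes four values. The table lists the between-cluster variances of the three possible threshold splits.

| Output | Left split | Middle split (equals $y$) | Right split | Limiting accuracy |
|---|---|---|---|---|
| $y-\frac35z$ | $36/275$ | $\mathbf{4/25}$ | $2/13$ | $1$ |
| $y+\frac35z$ | $\mathbf{32/175}$ | $4/25$ | $18/175$ | $11/15$ |

Thus the clean clustering is perfect with probability tending to $1/2$. On that event, changing $z$ from 0 to 1 in slightly more than $|Z_{01}|\sqrt N/(3\sqrt2)$ samples with $y=1$ lowers the accuracy to $11/15$. At $N=10^6$, the limit law gives a median of about 160 flips, which mislabel about 267,000 samples.

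**Weakly Informative Views.** Independence from the label is not essential. Replace the fifth view by $(\alpha u_0,u_1)$, where $\alpha>0$ and $4\alpha^4+\alpha^2<1$. Then

$$F=\max\Big(\sum_{p\le4}\gamma_p^2+\alpha^2\gamma_5^2,\ \gamma_5^2\Big).$$

A certificate supported on the first branch would force $\gamma\propto(1,1,1,1,\alpha^{-2})$, where the second branch is larger. A certificate supported on the second branch would force $\gamma_1=0$. Hence both branches are active with positive $\theta_a$. The $B_p$ span the diagonal matrices, so Theorem 5.3 applies.

## 7. Conclusion

Under Assumption 5.1, min-max weight learning closes an eigengap that equal weighting leaves open. The weights remain stable, while the cost of changing the embedding through an irrelevant view falls from order $N$ to at most order $\sqrt N$. Our results are asymptotic and concern exact SMKKM under a white-box attack. They do not cover min-min MKKM or query complexity, and the loss of label accuracy is established only in the example.

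## A. Theoretical Analysis

Operators act on real Hilbert spaces, and $\top$ denotes the adjoint.

### A.1. Proof of Proposition 4.1

Put $G=\Gamma C^{1/2}$ and $T_p=C^{1/2}\Pi_pC^{1/2}$. Then $A=GG^\top$ and $G^\top G=\sum_p\gamma_p^2T_p$. By Ky Fan's principle,

$$F(\gamma,C)=\max_{0\preceq Y\preceq I,\ \operatorname{Tr}Y\le k}\ \sum_p\gamma_p^2\operatorname{Tr}(T_pY).$$

The sum is convex in $\gamma$, and it is linear and continuous in $Y$ on a weak-operator compact convex set. The minimax theorem gives a saddle point $(\gamma,Y)$. Its value satisfies $F\ge\max_p\gamma_p^2\|C_p\|>0$.

Let $t_p=\operatorname{Tr}(T_pY)$. Since $\gamma$ minimizes $\sum_p\gamma_p^2t_p$ with a positive value, all $t_p$ are positive and $\gamma_pt_p=F$. Thus $t_p\ge F$, and

$$F(\gamma',C)\ge\sum_p\gamma_p'^2t_p=F+\sum_pt_p(\gamma_p'-\gamma_p)^2.$$

This proves (1) and uniqueness.

Take the polar decomposition $G=A^{1/2}W$ and put $P=WYW^\top$. Then $\operatorname{Tr}(\Pi_pA^{1/2}PA^{1/2})=\gamma_p^2t_p=\gamma_pF$. Summing over $p$ gives $\operatorname{Tr}(AP)=F$. Equality in Ky Fan's principle forces $P$ to have the stated form. In particular, $P$ commutes with $A$, which gives (2). ∎

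Since $|F(\gamma,C)-F(\gamma,C')|\le k\|C-C'\|$, inequality (1) also shows that the minimizer $\gamma'$ for $C'$ satisfies

$$F\,\|\gamma'-\gamma\|^2\le2k\|C'-C\|.\tag{4}$$

### A.2. Proof of Theorem 5.2

Write $\gamma=\gamma^*$ and $F=F(\gamma^*,C)$. By independence,

$$A^*=A_0\oplus\bigoplus_j\gamma_{m+j}^2C_{m+j},$$

where $A_0$ is the informative block. We have $\lambda\ge\lambda_k(A_0)\ge c\sum_{p\le m}\gamma_p^2>0$. By (2), $\gamma_pF\le\gamma_p^2\operatorname{Tr}C_p$, so $\gamma_p\ge F$ for all $p$. Hence

$$\lambda\ge cmF^2.\tag{5}$$

**1) The irrelevant views.** Let $e_j$ be the top unit eigenvector of $C_{m+j}$, and put $g=\gamma_{m+j}$. If $g^2b_j<\lambda$, then $P$ vanishes on this block, contradicting (2). If $g^2b_j>\lambda$, then $Pe_j=e_j$, so (2) gives $gF\ge g^2b_j$. Since $cmb_j>1$, this yields

$$\lambda<g^2b_j\le F^2/b_j<cmF^2,$$

contradicting (5). Therefore $g^2b_j=\lambda$. Since $b_j$ is simple, (2) reads $gF=\theta_j\lambda$. By (5),

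$$0<\theta_j=\frac{F}{\sqrt{\lambda b_j}}\le(cmb_j)^{-1/2}.$$

**2) The informative block.** The trace of $P$ on this block is $k-\sum_{j\ge1}\theta_j>k-1$. If $\lambda>\lambda_k(A_0)$, that trace would be at most $k-1$. Thus $\lambda=\lambda_k(A_0)$, which is a simple eigenvalue of $A_0$. Its unit eigenvector $e_0$ has $\theta_0=1-\sum_{j\ge1}\theta_j\ge1-\beta$.

**3) The crossing.** Exactly $k-1$ eigenvalues of $A^*$ exceed $\lambda$, and its $\lambda$-eigenspace has basis $e_0,\dots,e_q$. The matrix $B_{m+j}$ is the $j$-th diagonal matrix unit. The matrices $B_p$ with $p\le m$ are multiples of the zeroth unit and sum to it. The $u_a$ are independent and standardized, so their pairwise products are orthonormal. This verifies Definition 4.2 and identifies the law of $Z$.

Finally, $F\ge\lambda$ gives $\sum_j\gamma_{m+j}=(\lambda/F)\sum_{j\ge1}\theta_j\le\beta$. By Cauchy–Schwarz, $\lambda\ge c(1-\beta)^2/m$. As $b_j\le1$, we obtain $\theta_j\ge\sqrt\lambda\ge(1-\beta)\sqrt{c/m}$. The same bound holds for $\theta_0$ because $c\le1$. ∎

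### A.3. Proof of Theorem 5.3

We first reduce the problem to an $r\times r$ matrix. Let $U:\mathbb R^r\to\operatorname{span}(e_a)$ be the isometry with columns $e_a$. For $A$ near $A^*$, let $P_+(A)$ be the spectral projection onto the top $k-1$ eigenvalues, and $P_0(A)$ the projection onto the next $r$. Both are analytic in $A$ (Kato, 1966). So are the isometry and the symmetric matrix

$$U(A)=P_0(A)U\,(U^\top P_0(A)U)^{-1/2},\qquad R=U(A)^\top A\,U(A).$$

The eigenvalues of $R$ are $\lambda_k(A),\dots,\lambda_{k+r-1}(A)$. Since $(A^*-\lambda)U=0$, we have $R=U^\top AU+O(\|A-A^*\|^2)$. For $A=A(\gamma^*+\delta,C')$, this gives

$$R=\lambda I+D(\delta)+U^\top\Gamma^*(C'-C)\Gamma^*U+O(\|\delta\|^2+\|C'-C\|^2),\tag{6}$$

where $D(\delta)=2\lambda\sum_p(\delta_p/\gamma_p^*)B_p$ is diagonal.

**Lemma A.1.** *Let $C_n$ be covariance operators with $\|C_n-C\|=O(t_n)$, where $t_n\downarrow0$. Let $\gamma_n$ be their minimizing weights and $R_n$ the corresponding matrices.*

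*(a) We have $\|\gamma_n-\gamma^*\|=O(t_n)$.*

*Suppose also that the off-diagonal part of $U^\top\Gamma^*(C_n-C)\Gamma^*U/(\lambda t_n)$ converges to a matrix $Z$.*

*(b) If $Z\in\mathcal N_v$, then the top eigenvalue of $R_n$ is eventually simple, and its eigenprojection converges to $vv^\top$.*

*(c) If the top eigenvalue is simple along a subsequence, then along a further subsequence its eigenprojection converges to $vv^\top$ for some $v\in\mathcal V$ with $Z\in\overline{\mathcal N_v}$.*

*Proof.* **1) The weights.** Put $t=t_n$, $\delta=\gamma_n-\gamma^*$ and $\Theta=\operatorname{diag}\theta$. Near $(\gamma^*,C)$, write $F=f+\psi(R)$, where

$$f=\operatorname{Tr}(AP_+(A))+\langle\Theta,R\rangle,\qquad\psi(R)=\lambda_{\max}(R)-\langle\Theta,R\rangle.$$

The function $f$ is smooth. By (2), its derivative in each $\gamma_p$ at $(\gamma^*,C)$ equals $2F(\gamma^*,C)$, so its derivative along the simplex vanishes there. The function $\psi$ is Lipschitz and depends only on the traceless part of $R$. It satisfies $\psi(R)\ge\theta_{\min}(\lambda_{\max}(R)-\lambda_{\min}(R))$.

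By (4), $\delta=O(\sqrt t)$. Hence both $f(\gamma_n,C_n)$ and $F(\gamma_n,C_n)$ equal $F(\gamma^*,C)+O(t)$, so $\psi(R_n)=O(t)$. By (6), the traceless part $D_0(\delta)$ of $D(\delta)$ is $O(t)$. Within the tangent space of the simplex, decompose $\delta=\delta'+\delta''$ with $\delta'\in\ker D_0$ and $\delta''\perp\ker D_0$. Then $\delta''=O(t)$.

Compare $\gamma_n$ with its reflection $\tilde\gamma=\gamma^*+\delta''-\delta'$, which lies in the simplex for large $n$. Let $\chi$ be either $f$ or the traceless part of $R$. Its derivative in the direction $\delta'$ vanishes at $(\gamma^*,C)$. Expanding about $(\gamma^*+\delta'',C_n)$, the even terms cancel, and

$$\chi(\tilde\gamma,C_n)-\chi(\gamma_n,C_n)=O(t\|\delta'\|+\|\delta'\|^3)=O(t\|\delta'\|).$$

Thus $F(\tilde\gamma,C_n)-F(\gamma_n,C_n)=O(t\|\delta'\|)$. By (1), this difference is at least $4F(\gamma_n,C_n)\|\delta'\|^2$. Therefore $\delta'=O(t)$, proving (a).

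**2) The limiting problem.** By (a) and (6), the matrices $(R_n-\lambda I)/(\lambda t_n)$ are bounded, and their off-diagonal parts tend to $Z$. With $A_n=A(\gamma_n,C_n)$, a certificate has the form

$$P_+(A_n)+U(A_n)Q_nU(A_n)^\top,$$

where $Q_n\succeq0$ has trace one and is supported on the top eigenspace of $R_n$. Every subsequence has a further subsequence along which

$$(R_n-\lambda I)/(\lambda t_n)\to Z+D,\qquad Q_n\to Q,$$

with $D$ diagonal. Passing to the limit in (2) gives $\operatorname{Tr}(B_pQ)=\operatorname{Tr}(B_p\Theta)$ for all $p$, so $Q$ has diagonal $\theta$. The matrix $L=\lambda_{\max}(Z+D)I-Z-D$ satisfies $L\succeq0$ and $LQ=0$.

In case (c), $Q_n$ is the top eigenprojection and has rank one. Hence $Q=vv^\top$ for some $v\in\mathcal V$. Then $Lv=0$ forces $L_v(Z)=L\succeq0$.

In case (b), $L-L_v(Z)$ is diagonal, so it has the same inner product with $Q$ as with $vv^\top$. This gives

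$$-\langle L_v(Z),Q\rangle=v^\top Lv.$$

The left side is nonpositive and the right side is nonnegative, so both vanish. Consequently $Q=vv^\top$ and $L=L_v(Z)$, which has a one-dimensional kernel. As the initial subsequence was arbitrary, (b) follows. ∎

**Lemma A.2.** *Consider two sequences of datasets that differ in $o(N)$ samples and whose empirical covariances converge to $C$. Their outputs $\mathbf H,\mathbf H'$ correspond to top unit eigenvectors $v_N,v_N'$ of their matrices $R$, and*

$$\|\mathbf H\mathbf H^\top-\mathbf H'\mathbf H'^\top\|=\|v_Nv_N^\top-v_N'v_N'^\top\|+o(1).$$

*Proof.* Let $\Psi$ have columns $N^{-1/2}\Gamma(\phi(x_i)-\bar\phi)$ at the learned weights, where $\bar\phi$ is the sample mean. Then $\mathbf K_{\hat\gamma}=\Psi^\top\Psi$ and $A=\Psi\Psi^\top$. Therefore

$$\mathbf H\mathbf H^\top=\Psi^\top\big[A^{-1}P_+(A)+\lambda_k(A)^{-1}U(A)v_Nv_N^\top U(A)^\top\big]\Psi,$$

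where the inverse is taken on the range of $P_+(A)$. The features are bounded, and both weight vectors tend to $\gamma^*$ by (4). Hence $\|\Psi-\Psi'\|\to0$, and $A,A'\to A^*$. The difference of the two projections is therefore

$$\lambda^{-1}\Psi^\top U(v_Nv_N^\top-v_N'v_N'^\top)U^\top\Psi+o(1).$$

The claim follows because $\lambda^{-1}U^\top\Psi\Psi^\top U\to I$. ∎

We now prove the theorem. Let $\mu_N$ be the empirical measure. By the Hilbert-space central limit theorem, the triple

$$\big(\sqrt N(\hat C-C),\ \sqrt N(\bar\phi-\mathbb E\phi),\ \mu_N\big)$$

converges in law. The cost depends only on $\mu_N$. By Skorokhod's representation, we may assume that the triple converges almost surely, so that $Z_N\to Z$. Boundaries of convex sets are null, so we may also assume that $Z$ lies on no $\partial\mathcal N_v$. Fix such an outcome.

An attack on $O(\sqrt N)$ samples changes the covariance and the mean by $O(N^{-1/2})$. Lemma A.1 thus applies with $t_N=N^{-1/2}$. Its off-diagonal matrix is the statistic $Z_N$ of the dataset in question, up to an $o(1)$ centering term. Applying part (a) to a nearly worst attack for each $N$ proves claim 3.

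If $Z$ lies in no cone, part (c) shows that the clean gap is eventually zero, so $s_N=0$. If $Z\in\mathcal N_v$, part (b) shows that the gap is eventually positive. This proves claim 2. It remains to show that $s_N/\sqrt N\to\rho(Z)$ when $Z\in\mathcal N_v$.

**Lower bound.** Let $0<a<a'<\rho(Z)$. Then $Z+a'\mathcal D\subset\mathcal N_v$. Since $\mathcal N_v$ is open and convex and contains $Z$,

$$Z+a\,\overline{\operatorname{conv}}\,\mathcal D\subset\mathcal N_v.$$

Because $0\in\mathcal D$, an attack on at most $a\sqrt N$ samples changes $Z_N$ by an element of the bounded set $a\operatorname{conv}\mathcal D$. Every limit point of the attacked statistic therefore lies in $\mathcal N_v$. By Lemmas A.1(b) and A.2, the distance between the outputs tends to zero along every sequence of such attacks. Hence $s_N>a\sqrt N$ eventually.

**Upper bound.** Let $a>\rho(Z)$. Some $\Delta=w(x')-w(x)\in\mathcal D$ takes $Z$ out of $\mathcal N_v$ at a time smaller than $a$. By convexity, $Z+a\Delta\notin\overline{\mathcal N_v}$.

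Every neighborhood of $x$ eventually contains a positive fraction of the samples. We can therefore select $\lceil a\sqrt N\rceil$ samples that converge uniformly to $x$. Set their controlled views to those of $x'$. This is allowed for large $N$ because the distance constraint is strict. The attacked statistic converges to $Z+a\Delta$.

Along a subsequence on which the attacked gap is zero, we may choose $v_N'\perp v_N$. The distance between the outputs then tends to 1.

Along a subsequence on which the attacked gap is positive, Lemma A.1(c) gives a limit $v'\in\mathcal V$ with $v'\ne\pm v$. Let $S$ be the set where their signs differ, and put $\theta(S)=\sum_{a\in S}\theta_a$. The limiting distance is

$$\sqrt{1-\langle v,v'\rangle^2}=2\sqrt{\theta(S)(1-\theta(S))}\ge2\sqrt{\theta_{\min}(1-\theta_{\min})}>\eta.$$

Thus $s_N\le\lceil a\sqrt N\rceil$ eventually, proving claim 1. ∎

### A.4. Proofs of Corollary 5.4 and Proposition 5.5

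*Corollary 5.4.* By independence, $\operatorname{supp}\mu$ is the product of the supports of the $q+1$ blocks. If view $m+j$ moves from $z$ to $z'$, the $j$-th diagonal entry of $L_v(\Delta)$ is

$$\frac{u_j(z')-u_j(z)}{v_j}\sum_{a\ne j}v_au_a(x).$$

The sum has positive variance and $\omega_j(\epsilon)>0$, so some allowed move makes this entry nonzero. After exchanging $z$ and $z'$ if necessary, it is negative. A large multiple of this move leaves $\mathcal N_v$, so $\rho(Z)<\infty$.

For $q=1$, we have $\mathcal N_v=\{v_0v_1Z_{01}>0\}$. The possible changes of the off-diagonal entry are $u_0(x)(u_1(z')-u_1(z))$. They form a symmetric set with supremum $\|u_0\|_{L^\infty(\mu)}\omega_1(\epsilon)$. This gives the formula. ∎

*Proposition 5.5.* With equal weights, the $k$-th eigenvalue of the informative block is simple and at least $cm/M^2$. Since $cm>1/b_j\ge b_j$, it exceeds every eigenvalue of the irrelevant blocks. Thus the population gap is positive in case (i). It is positive in case (ii) by assumption.

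Modifying at most $\alpha N$ samples changes $\hat C$ by $O(\alpha)$ and each $\mathbf K_p$ by $O(\sqrt\alpha)$. By (4), it changes the learned weights in case (ii) by $O(\sqrt\alpha)+o_P(1)$. Weyl's inequality and the Davis–Kahan theorem bound the distance between the outputs by $O(\sqrt\alpha)+o_P(1)$, uniformly over attacks. Choose $\alpha$ small enough. ∎

### A.5. Proof of Theorem 5.6

Let $r=q+1$. For $r=2$, the cones cover $\{Z_{01}\ne0\}$, so $\pi_0=0$.

For $r\ge3$, take $Z_{ab}=-(\theta_a\theta_b)^{-1/2}$ for distinct $a,b\in\{0,1,2\}$, and set the other entries to zero. For any $v\in\mathcal V$, two of these coordinates, say $a$ and $b$, have the same sign. Then $L_v(Z)_{aa}\le0$ and $L_v(Z)_{ab}\neq0$, so $L_v(Z)\not\succeq0$. The complement of the closed cones is thus open and nonempty, which gives $\pi_0>0$.

For the quantitative bound, put $\tau=\theta_{\min}\le1/r$. By Theorem 5.2, it suffices to show that $\Pr(Z\in\bigcup_v\mathcal N_v)\le3e^{-c_0r^2\tau}$. Write $v_S$ for $v$ with its entries outside $S$ set to zero.

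**1) A typical event.** Let $\mathcal G$ be the event on which both of the following hold:

- $\|Z\|\le c_1\sqrt r$.
- For every $v\in\mathcal V$ and every $S$ with $1\le|S|\le r/2$, at least $r/4$ indices $a\notin S$ satisfy $|(Zv_S)_a|\ge\zeta\sqrt{\theta(S)}$.

For a large absolute constant $c_1$, the first condition fails with probability at most $e^{-r}$, by the standard norm bound for Gaussian matrices. For fixed $v_S$, the entries $(Zv_S)_a$ with $a\notin S$ are independent $N(0,\theta(S))$ variables. Failure of the second condition requires more than $r/4$ of them to be small, which has probability at most $2^r\zeta^{r/4}$. There are at most $3^r$ vectors $v_S$. Taking $\zeta=(6e)^{-4}$ gives $\Pr(\mathcal G^c)\le2e^{-r}$.

**2) A margin inside each cone.** Let $Z\in\mathcal G\cap\mathcal N_v$ and $L=L_v(Z)$, and fix $S$ as above. Since $\|Zv\|^2\le c_1^2r$, at most $r/9$ indices have $|(Zv)_a|>3c_1$. Hence there is a set $J\subset S^c$ with $|J|\ge r/8$ on which

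$$|(Lv_S)_a|=|(Zv_S)_a|\ge\zeta\sqrt{\theta(S)},\qquad L_{aa}\le3c_1/\sqrt\tau.$$

The principal submatrix $L_{JJ}$ has norm at most $4c_1/\sqrt\tau$. Let $y=(Lv_S)_J$. Cauchy–Schwarz for the form $L\succeq0$ gives $\|y\|^4\le(y^\top Ly)(v_S^\top Lv_S)$. Therefore

$$v_S^\top Lv_S\ge h\,\theta(S),\qquad h:=\frac{\zeta^2r\sqrt\tau}{32c_1}.\tag{7}$$

Summing (7) over singletons gives $v^\top Zv=\sum_a\theta_aL_{aa}\ge h$.

**3) Disjoint translates.** Let $E_v$ be the off-diagonal part of $vv^\top$, and translate $\mathcal G\cap\mathcal N_v$ by $-hE_v$. Since $\|E_v\|_F\le1$ and $\langle Z,E_v\rangle\ge h$,

$$\|Z-hE_v\|_F^2\le\|Z\|_F^2-h^2.$$

The Gaussian density is proportional to $e^{-\|Z\|_F^2/4}$, so the translation multiplies it by at least $e^{h^2/4}$.

Every $v'\ne\pm v$ in $\mathcal V$ equals $\pm(v-2v_S)$ for some $S$ with $1\le|S|\le r/2$. By (3) and (7),

$$v^\top(Z-hE_v)v-v'^\top(Z-hE_v)v'\ge4h\theta(S)-4h\theta(S)(1-\theta(S))>0.$$

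Thus $\pm v$ remain the only maximizers over $\mathcal V$ after the translation. The translates belonging to different pairs $\pm v$ are therefore disjoint, and their total probability is at most one. It follows that

$$\Pr\Big(Z\in\bigcup_v\mathcal N_v\Big)\le e^{-h^2/4}+2e^{-r}\le3e^{-c_0r^2\tau},$$

where the last step uses $r^2\tau\le r$. ∎
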